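\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{condi}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\wh}{\widehat}

\title{How Much Mixing Does BAND Need?\\ Minimax Distribution Estimation with Unknown Parent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a sparse Bayesian network, the BAND estimator of Huang, Chi and Chen learns the stationary law of a $p$-dimensional discrete time series at the total variation rate $p/\sqrt n$, up to logarithms. This guarantee takes the parent sets as known, and each variable need only mix jointly with its at most $s$ parents. We determine the minimax rate, up to logarithms, when the parents are unknown and every $k$ coordinates mix jointly. For $k\le s$, consistent estimation is impossible. For $k>2s$, the i.i.d.\ rate $\sqrt{p/n}$ is attainable. For $s<k\le 2s$, the rate is $p/\sqrt n$, so the sample size must be quadratic in the dimension, even if the data are binary and every $2s$ coordinates are exactly i.i.d.\ in time. The middle regime disappears when low-order cell probabilities are bounded below. A selection rule based on Blackwell dominance attains the rate $p/\sqrt n$, whereas selection by likelihood and by least squares have worst-case rates $\sqrt p\,n^{-1/4}$ and $p\,n^{-1/4}$.
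\end{abstract}

\section{Introduction}

Estimating the stationary distribution of a high-dimensional time series requires an assumption across coordinates and an assumption across time. A sparse Bayesian network, in which each of the $p$ variables has at most $s$ parents, is a standard assumption of the first kind. For $n$ discrete i.i.d.\ observations it gives the total variation rate $\sqrt{p/n}$ up to logarithms, whether or not the graph is known \citep{canonne2017}. The standard assumption of the second kind is that the whole process mixes at a speed free of $p$, which is a strong requirement when $p$ is large.

\citet{huang2026} ask for much less. In their analysis of BAyesian Network Distribution regression (BAND), only the sub-process formed by one variable and its parents has to mix. For discrete data with cell probabilities bounded below, their Corollary~3.9 gives the rate $p\,n^{-1/2}(\log n)^5$. They assume that the parent sets are known, suggest sparse regression for estimating them, and leave the analysis of that step open.

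In this paper, we determine what can be achieved at that step. Once the parents are unknown, the answer depends on the number $k$ of coordinates that are assumed to mix jointly, and it changes at exactly two values of $k$; see Table~\ref{tab}. Our main result is the middle entry of the first row. For $s<k\le2s$, the rate $p/\sqrt n$ can be attained without known parents or a lower bound on cell probabilities, and no estimator improves on it. The lower bound holds although all coordinates are observed, the model is correctly specified, and the data entering any regression on $s$ predictors are exactly i.i.d.

\begin{table}[ht]
\centering
\caption{Worst-case total variation rates, up to logarithms, when the parents are unknown and every $k$ coordinates mix. The last two rows are proved for the middle regime and alphabets of size at least four.}
\label{tab}
\smallskip
\begin{tabular}{lccc}
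\toprule
 & $k\le s$ & $s<k\le 2s$ & $k>2s$\\
\midrule
Minimax (Theorem~\ref{main}) & $1$ & $p/\sqrt n$ & $\sqrt{p/n}$\\
Minimax, cells bounded below (Corollary~\ref{cor}) & $1$ & $\sqrt{p/n}$ & $\sqrt{p/n}$\\
\midrule
BAND with likelihood selection (Theorem~\ref{scores}) & & $\sqrt p\,n^{-1/4}$ & \\
BAND with least-squares selection (Theorem~\ref{scores}) & & $p\,n^{-1/4}$ & \\
\bottomrule
\end{tabular}
\end{table}

We also show that the usual selection criteria are polynomially suboptimal in the middle regime. Best-subset least squares needs about $p^4$ observations where about $p^2$ suffice. The optimal rate is reached by comparing candidate parent sets under all threshold losses at once.

\subsection{Related Work}

For i.i.d.\ data, sample sizes nearly linear in $p$ were obtained by \citet{canonne2017} for bounded in-degree, and by \citet{bhatta2021} and \citet{dp2021} for the Chow--Liu algorithm. The quadratic lower bound of \citet{bhatta2021} concerns distributions outside the model. \citet{boix2021} show that Chow--Liu is fragile under small misspecification. Our distributions lie in the model, and the difficulty comes from temporal dependence that no $2s$ coordinates display.

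The closest upper bounds are those that use only low-order marginals. Uniform estimation of $(s+1)$-variable entropies \citep{hoffgen1993} carries over to $k>s$ and gives $\sqrt p\,n^{-1/4}$ up to logarithms. This is the best earlier bound we know of for the middle regime, and the optimal rate is its square. The corresponding sample size $p^2/\varepsilon^4$ also appears in the closeness test of \citet{canonne2026}, which needs no variable order. Given an order, \citet{wocjan2002} find parents by conditional independence tests on $2s+1$ variables. Our upper bound for $k>2s$ combines that idea with Hellinger subadditivity \citep{jayram2009,dp2017}, and our lower bound shows that $2s+1$ cannot be reduced. \citet{liu2026} study graph recovery when only marginal tables of independent rows are released, in fixed dimension and under positivity. Sets of $s+1$ variables are critical there, as they are at our first threshold.

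Several tools are borrowed. The comparison of predictors through threshold losses goes back to \citet{blackwell1953} and \citet{schervish1989}; see also \citet{kleinberg2023}. Our construction uses Metropolis moves on contingency tables \citep{diaconis1998} and XOR secret sharing \citep{ishai2003}. It is related in spirit to stationary tuplewise independent sequences that violate the central limit theorem \citep{bradley2009}, although the tuples there consist of times and ours consist of coordinates.

\subsection{Notation}

Fix integers $s\ge1$ and $m\ge2$, and let $\mathcal X=\{0,\dots,m-1\}$ and $[1\!:\!p]=\{1,\dots,p\}$. For a law $\mu$ on $\mathcal X^p$, $\mu^J$ is its marginal on the coordinates $J$, and $\E_\mu$ integrates over a generic $X\sim\mu$ with the sample held fixed. The joint law of a marginal $\nu$ and a kernel $e$ is $\nu\otimes e$. We write $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$ and $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$, and $\oplus$ is addition modulo two. Positive constants $c,C$ depend only on $s$, $m$ and the constants in the conditions being assumed.

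\section{Stationary Distribution Modeling under Local Mixing}

We observe $X_1,\dots,X_n$ from a strictly stationary process $X_t=(X_{t1},\dots,X_{tp})\in\mathcal X^p$. The target is the law $\mu$ of $X_t$, and $\mu_n$ denotes the empirical law. For a generic $X\sim\mu$, subscripts refer to coordinates.

\subsection{Locally Mixing Sparse Bayesian Networks}

As in BAND, the order of the variables is given. Let $\mathcal T_j=\{T\subseteq[1\!:\!j-1]:\#T\le s\}$.

\begin{condi}[Sparsity]\label{sparse}
For every $j$, some $S_j\in\mathcal T_j$ makes $X_j$ conditionally independent of $X_{[1:j-1]}$ given $X_{S_j}$ under $\mu$.
\end{condi}

\begin{condi}[$k$-wise Mixing]\label{mix}
Whenever $\#J\le k$, or $J=S_j\cup\{j\}$ for some $j$, the strong mixing coefficients of $\{X_{tJ}\}_t$ satisfy $\alpha(h)\le\gamma_0e^{-\gamma_1h}$ for all $h\ge1$. Here $\gamma_0,\gamma_1>0$ are fixed.
\end{condi}

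The case $k=0$ is Condition~3.6 of \citet{huang2026}, and $k=p$ is mixing of the whole process. Let $\mathcal M_k$ be the class of processes satisfying both conditions for some sets $S_j$, and define
\[
\mathfrak R_k(n,p)=\inf_{\wh\mu}\ \sup_{\mathcal M_k}\ \E\,\TV(\mu,\wh\mu).
\]
The infimum is over all estimators based on the complete sample. The next condition is the cell probability bound in their Corollary~3.9. We assume it only where stated.

\begin{condi}[Positivity]\label{pos}
For a fixed $\gamma>0$, $\mu^J(x)\ge\gamma$ for all $x\in\mathcal X^J$ and $\#J\le s+1$.
\end{condi}

\subsection{BAND with Selected Parent Sets}

For $T\in\mathcal T_j$, let $e_{jT}(\cdot\mid x)$ and $\wh e_{jT}(\cdot\mid x)$ be the conditional laws of $X_j$ given $X_T=x$ under $\mu$ and $\mu_n$. On a null cell we use the point mass at $0$. Given selected sets $\wh S_j\in\mathcal T_j$, BAND with the sparse tree model returns
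\[
\wh\mu(x)=\prod_{j=1}^p\wh e_{j\wh S_j}(x_j\mid x_{\wh S_j}).
\]
We consider four selection rules, with ties broken arbitrarily. The first two, which give $\wh\mu^{\rm ls}$ and $\wh\mu^{\rm ml}$, minimize
\[
\wh R_j(T)=\frac1n\sum_{t=1}^n\ell\big(\wh e_{jT}(\cdot\mid X_{tT}),X_{tj}\big)
\]
over $T\in\mathcal T_j$. For $\wh\mu^{\rm ls}$ the loss is $\ell(g,l)=\|g-\delta_l\|_2^2$, where $\delta_l$ is the one-hot encoding of $l$. For $\wh\mu^{\rm ml}$ it is $\ell(g,l)=-\log g(l)$.

For the third rule, let $l\in\mathcal X$ and $\tau\in[0,1]$, and put
\begin{equation}\label{value}
\wh V_{jT}(l,\tau)=\sum_{x\in\mathcal X^T}\big\{\mu_n(X_T=x,X_j=l)-\tau\,\mu_n(X_T=x)\big\}_+ .
\end{equation}
This is the best average profit of someone who sees $X_T$ and may pay $\tau$ for a unit bet on $\{X_j=l\}$. In the population, $S_j$ maximizes the profit for every $(l,\tau)$. The \emph{dominance rule}, which gives $\wh\mu^{\rm dom}$, selects
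\[
\wh S_j\in\arg\min_{T\in\mathcal T_j}\ \max_{U\in\mathcal T_j}\ \max_{l,\tau}\big\{\wh V_{jU}(l,\tau)-\wh V_{jT}(l,\tau)\big\}.
\]
It has no tuning parameter and reads only tables of at most $s+1$ variables. Since \eqref{value} is piecewise linear in $\tau$ with knots at the fitted probabilities, it runs in polynomial time for fixed $s$.

The fourth rule, which gives $\wh\mu^{\rm ci}$, checks conditional independence on up to $2s+1$ variables:
\[
\wh S_j\in\arg\min_{T\in\mathcal T_j}\max_{U\in\mathcal T_j}\wh I_j(T,U),\qquad
\wh I_j(T,U)=H\big(\mu_n^{T\cup U\cup\{j\}},\ \mu_n^{T\cup U}\otimes\wh e_{jT}\big).
\]

\section{Theoretical Limits of Distribution Modeling}

\subsection{Minimax Rates in Total Variation Distance}

Our main result locates both thresholds. Its proof is in Section~\ref{proof.main}.

\begin{theorem}\label{main}
Let $n\ge3$ and $p\ge3s+1$.
\begin{itemize}
\item[(a)] If $k\le s$, then $\mathfrak R_k(n,p)\ge c$.
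\item[(b)] If $s<k\le2s$, then
\[
c\Big(1\wedge\frac p{\sqrt n}\Big)\le\mathfrak R_k(n,p)\le Cp\sqrt{\frac{\log p}n}.
\]
\item[(c)] If $k>2s$, then
\[
c\Big(1\wedge\sqrt{\frac pn}\Big)\le\mathfrak R_k(n,p)\le C\sqrt{\frac{p\log p}n}\,\log n .
\]
\end{itemize}
The upper bounds are attained by $\wh\mu^{\rm dom}$ in (b) and by $\wh\mu^{\rm ci}$ in (c). The lower bounds remain valid if every sub-process in Condition~\ref{mix} is required to be i.i.d.
\end{theorem}

\begin{remark}
The proofs show that errors of the stated orders occur with probability bounded away from zero. They therefore also rule out better bounds that hold with probability tending to one.
\end{remark}

The following example explains the lower bound in (b).

\begin{exmp}\label{ex}
Let $s=1$. Let $A$ be a fair bit, and let $B$ differ from $A$ with probability $\eta\asymp n^{-1/2}$. A third bit $Y$ is a noisy copy of either $A$ or $B$, with error probability $2/5$. Choosing the wrong parent costs $\eta/5$ in total variation.

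With i.i.d.\ data, the roughly $n\eta$ rows with $A\ne B$ reveal the parent. The counts $\#\{t:Y_t\ne A_t\}$ and $\#\{t:Y_t\ne B_t\}$ each fluctuate on the scale $\sqrt n$, but they move together, so their difference is accurate. Pairwise mixing does not force them to move together. We shift the first count by an amount of order $\sqrt n$, which reverses the evidence, while each of the three pairs stays exactly i.i.d. Over $p/3$ independent copies the errors add linearly, because they sit on rare and nearly disjoint events. For general $s$, we split $A$ and $B$ into $s$ shares each, so that seeing $(A,B,Y)$ takes $2s+1$ coordinates.
\end{exmp}

The upper bounds follow from deterministic inequalities, proved in Section~\ref{proof.det}. Define
\[
\Delta=\max_{\#J\le s+1}\|\mu_n^J-\mu^J\|_1,\qquad \Gamma=\max_{\#J\le2s+1}H(\mu_n^J,\mu^J).
\]

\begin{theorem}\label{det}
Under Condition~\ref{sparse}, for every sample,
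\[
\TV(\mu,\wh\mu^{\rm dom})\le5m^{s+1}p\,\Delta,\qquad \TV(\mu,\wh\mu^{\rm ci})\le30\sqrt p\,\Gamma .
\]
If Condition~\ref{pos} also holds, then $\TV(\mu,\wh\mu^{\rm dom})\le50m^{s+1}\gamma^{-s-1/2}\sqrt p\,\Delta$.
\end{theorem}

The first inequality is linear in the local error, like Theorem~3.3 of \citet{huang2026}. It includes the selection step, and it needs neither a minimum probability nor a minimum signal strength.

\subsection{Application to Distributions with Positive Cells}

We now keep the positivity assumption of \citet{huang2026}. Corollary~\ref{cor} is proved in Section~\ref{proof.cor}.

\begin{corollary}\label{cor}
Let $n\ge3$ and $p\ge3s+1$, and restrict $\mathcal M_k$ by Condition~\ref{pos} with $\gamma\le(2m)^{-s-1}$. If $k\le s$, the minimax risk is at least $c$. If $k>s$, it is at least $c(1\wedge\sqrt{p/n})$, and $\wh\mu^{\rm dom}$ has risk at most $C\sqrt{p\log p/n}$.
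\end{corollary}

Thus knowledge of the parents cannot simply be deleted from their discrete result. If every $s+1$ coordinates mix, it can be deleted, and the rate improves by a factor of about $\sqrt p$. The corollary also shows that rare cells, such as $\{A\ne B\}$ in Example~\ref{ex}, are necessary for the middle regime. Empty cells are not necessary; see Remark~\ref{zeros}.

\subsection{Application to Least-Squares and Likelihood Selection}

Since BAND is built from conditional mean regressions, it is natural to select parents by goodness of fit. The next theorem, proved in Section~\ref{proof.scores}, gives the cost of doing so.

\begin{theorem}\label{scores}
Let $m\ge4$, $s<k\le2s$ and $p\ge3s+1$. For all $n\ge n_0(s,m)$,
\begin{align*}
c\big(1\wedge p\,n^{-1/4}\big)&\le\sup_{\mathcal M_k}\E\,\TV(\mu,\wh\mu^{\rm ls})\le Cp\,n^{-1/4}\log n,\\
c\big(1\wedge\sqrt p\,n^{-1/4}\big)&\le\sup_{\mathcal M_k}\E\,\TV(\mu,\wh\mu^{\rm ml})\le C\sqrt p\,n^{-1/4}\log n .
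\end{align*}
\end{theorem}

Under either criterion, a spurious gain of order $n^{-1/2}$ on rare rows can outweigh a real effect of size $n^{-1/4}$ on the other rows, because the real effect enters quadratically. A suitable threshold $\tau$ in \eqref{value} detects the real effect at first order. Theorem~\ref{scores} concerns exact best-subset selection and makes no claim about particular greedy or boosting implementations.

In summary, learning the parents requires joint mixing of $s+1$ coordinates, and learning them at the i.i.d.\ rate requires $2s+1$. We have not closed the logarithmic gaps, optimized the dependence on $s$ and $m$, or treated continuous variables.

\newpage
\appendix
\begin{center}{\bf\Large Supplementary Material to ``How Much Mixing Does BAND Need?''}\end{center}

\noindent Section~\ref{constr} constructs the process behind Theorems~\ref{main}(b) and~\ref{scores}. Section~\ref{proofs} proves the results of the main text and ends with four auxiliary lemmas.

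\section{Construction of the Hard Process}\label{constr}

Let $q_0$ be a sufficiently large absolute integer constant, and set
\[
q=q_0+\lceil\sqrt n\rceil,\qquad L=2500q^2,\qquad \eta=\frac{5q}L=\frac1{500q}.
\]
Then $L\ge2500n$, $\eta\asymp n^{-1/2}$, and $1/\eta$ is an integer.

\subsection{A Shift That Preserves Three Margins}

Define two laws for a pair of bits $(N^A,N^B)$, and write $E=N^A\oplus N^B$:
\[
\begin{array}{c|cccc}
 &00&01&10&11\\\hline
\pi_0&\frac35(1-\eta)&\frac35\eta&\frac25\eta&\frac25(1-\eta)\\[3pt]
\pi_1&\frac35(1-\eta)&\frac25\eta&\frac35\eta&\frac25(1-\eta)
\end{array}
\]
Under both laws $E\sim\mathrm{Ber}(\eta)$. Under $\pi_0$, $N^A$ is $\mathrm{Ber}(2/5)$ and independent of $E$. Under $\pi_1$, the same holds for $N^B$.

Let $K=(K_{00},K_{01},K_{10},K_{11})\sim\mathrm{Mult}(L,\pi_0)$, and put
\[
D=(-q,-q,q,q),\quad \omega(K)=K_{10}+K_{11},\quad G=\{\min\nolimits_{a,b}K_{ab}\ge q\},\quad \psi(u)=\PP(\omega(K)=u,\ G).
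\]
Draw an independent uniform sign $\sigma$. On $G$, accept the move $K'=K+\sigma D$ with probability
\[
1\wedge\frac{\psi(\omega(K)+2\sigma q)}{\psi(\omega(K))}.
\]
In all other cases set $K'=K$. The table $K'$ is nonnegative and sums to $L$.

\begin{lemma}\label{shift}
\textnormal{(i)} Each of $K'_{10}+K'_{11}$, $K'_{01}+K'_{11}$ and $K'_{01}+K'_{10}$ has the same law as the corresponding sum for $K$.
\textnormal{(ii)} Given either value of $\sigma$, the move is accepted with probability at least $29/30-o(1)$ as $q\to\infty$.
\textnormal{(iii)} The law of $K'$ is within total variation distance $2/3$ of $\mathrm{Mult}(L,\pi_1)$.
\end{lemma}

\begin{proof}
(i) The move leaves the last two sums unchanged. The first changes by $0$ or $\pm2q$, and
\[
\PP\big(\omega(K)=u,\ \omega(K')=u+2q\big)=\tfrac12\{\psi(u)\wedge\psi(u+2q)\}=\PP\big(\omega(K)=u+2q,\ \omega(K')=u\big).
\]
Hence $\omega(K)$ and $\omega(K')$ have the same law.

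(ii) A binomial law with variance $v$ is within $C/\sqrt v$ in total variation of the normal law with the same mean and variance, rounded to the nearest integer \citep[Theorem~7.1]{chen2011}. Two normal laws with variance $v$ and means differing by $x$ are within $|x|/\sqrt{2\pi v}$. Take $v=6w/25$ and note that $\sqrt{12\pi}>6$. It follows that two laws, each an integer translate of $\mathrm{Bin}(w,2/5)$ or $\mathrm{Bin}(w,3/5)$, whose means differ by $x$, are at distance at most
\begin{equation}\label{bin}
\frac{5|x|+C}{6\sqrt w}.
\end{equation}
The two small cells of $K$ have means $3q$ and $2q$, so $\PP(G^c)=o(1)$. Let $b\ge\psi$ be the mass function of $\omega(K)\sim\mathrm{Bin}(L,2/5)$. Given $\sigma$, the acceptance probability is
\[
\sum_u\psi(u)\wedge\psi(u+2q)\ \ge\ \sum_ub(u)\wedge b(u+2q)-2\PP(G^c)\ \ge\ 1-\frac1{30}-o(1),
\]
by \eqref{bin} with $w=L$ and $x=2q$.

(iii) Let $K^*\sim\mathrm{Mult}(L,\pi_1)$. A table with total $L$ is determined by the sum $W$ of its entries $01$ and $10$, together with its entries $10$ and $11$. For both $K+D$ and $K^*$, $W\sim\mathrm{Bin}(L,\eta)$, with mean $5q$ and variance at most $5q$. Given $W$, the two entries are independent, with laws
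\[
\begin{array}{c|cc}
 &10&11\\\hline
K+D&q+\mathrm{Bin}(W,2/5)&q+\mathrm{Bin}(L-W,2/5)\\
K^*&\mathrm{Bin}(W,3/5)&\mathrm{Bin}(L-W,2/5).
\end{array}
\]
The means differ by $|W-5q|/5$ and by $q$. Apply \eqref{bin} on the event $|W-5q|\le q^{2/3}$, which has probability $1-o(1)$. Identifying random tables with their laws, we obtain
\[
\TV(K+D,K^*)\le\frac{\E|W-5q|}{6\sqrt{5q}}+\frac{5q}{6\sqrt L}+o(1)\le\frac16+\frac1{60}+o(1).
\]
By (ii) and convexity,
\[
\TV(K',K^*)\le\PP(K'\ne K+\sigma D)+\tfrac12\TV(K+D,K^*)+\tfrac12\le\tfrac1{30}+\tfrac{11}{120}+\tfrac12+o(1)=\tfrac58+o(1).
\]
This is at most $2/3$ when $q_0$ is large enough.
\end{proof}

\subsection{Blocks in Which Every $2s$ Coordinates Are I.I.D.}

A \emph{block of type $0$} is generated from $K'$, and a \emph{block of type $1$} from $K^*\sim\mathrm{Mult}(L,\pi_1)$, by the same three steps. Each step uses fresh randomness.
\begin{itemize}
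\item[(1)] List the $L$ pairs counted by the table in uniformly random order, as $(N^A_t,N^B_t)_{t\le L}$.
\item[(2)] Draw i.i.d.\ fair bits $Y_t$. Set $A_t=Y_t\oplus N^A_t$, $B_t=Y_t\oplus N^B_t$ and $E_t=A_t\oplus B_t=N_t^A\oplus N_t^B$.
\item[(3)] For each $t$, draw bits $(A^{(i)}_t,B^{(i)}_t)_{i\le s}$ uniformly subject to $\bigoplus_iA^{(i)}_t=A_t$ and $\bigoplus_iB^{(i)}_t=B_t$. Set $E^{(i)}_t=A^{(i)}_t\oplus B^{(i)}_t$. We call these bits \emph{shares}.
\end{itemize}
Row $t$ of the block consists of the $3s+1$ coordinates
\[
\big(A_t^{(1)},\dots,A_t^{(s)},\ E_t^{(1)},\dots,E_t^{(s)},\ B_t^{(1)},\dots,B_t^{(s)},\ Y_t\big).
\]
If $s=1$, the coordinate $E_t^{(1)}$ is replaced by the constant $0$.

\begin{lemma}\label{block}
The two block laws are within total variation distance $2/3$. In a block of type $\theta$, all rows have the same law $\lambda_\theta$, which satisfies Condition~\ref{sparse}, and any $2s$ coordinates are i.i.d.\ across rows.
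\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{shift}(iii). A block of type $1$ has i.i.d.\ rows, so consider type $0$.

Each of the binary sequences $(N^A_t)$, $(N^B_t)$ and $(E_t)$ is exchangeable and has a binomial sum by Lemma~\ref{shift}(i). Each is therefore i.i.d., with the success probability it has under $\pi_0$. These three probabilities determine the law of a pair of bits, so $(N^A_t,N^B_t)\sim\pi_0$ for every $t$. Moreover, each of $(Y_t)$ and $(A_t)$ is an i.i.d.\ fair sequence independent of the output of step (1). Hence each of the four sequences
\begin{equation}\label{pairs}
(A_t,Y_t)_t,\qquad(B_t,Y_t)_t,\qquad(E_t,Y_t)_t,\qquad(A_t,B_t)_t
\end{equation}
is i.i.d., being a rowwise function of $(N^A,Y)$, $(N^B,Y)$, $(E,Y)$ and $(E,A)$, respectively.

Let $J$ be a set of at most $2s$ coordinates. If $J$ omits $Y$, its rows are obtained from $(A_t,B_t)$ and i.i.d.\ auxiliary bits, so they are i.i.d. If $J$ contains $Y$, it contains at most $2s-1$ shares. For some $i$ it then contains at most one of $A^{(i)},E^{(i)},B^{(i)}$. The bits $(A^{(h)}_t,B^{(h)}_t)_{h\ne i,\,t\le L}$ are i.i.d.\ fair and independent of $(A_t,B_t,Y_t)_{t\le L}$. The share of index $i$ in $J$, if there is one, is the XOR of some of these bits with one of $A_t,E_t,B_t$. So the rows of $J$ are a rowwise function of these bits and of a single sequence in \eqref{pairs}, and they are i.i.d.

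It remains to check Condition~\ref{sparse}, for both types. The bits $A^{(1)},\dots,A^{(s)},E^{(1)},\dots,E^{(s-1)}$ are i.i.d.\ fair and independent of $E$, so they need no parents. For $s\ge2$, $E^{(s)}$ has parents $E^{(1)},\dots,E^{(s-1)}$, and $B^{(i)}$ has parents $A^{(i)},E^{(i)}$. For $s=1$, $B^{(1)}$ has the parent $A^{(1)}$. Under $\lambda_0$, $N^A$ is independent of $(A,E)$ and hence of all shares, so $Y=A\oplus N^A$ has parents $A^{(1)},\dots,A^{(s)}$. Likewise, under $\lambda_1$ it has parents $B^{(1)},\dots,B^{(s)}$.
\end{proof}

\subsection{The Stationary Process}\label{process}

Let $1\le r\le p/(3s+1)$ and $\theta\in\{0,1\}^r$. Divide the first $r(3s+1)$ coordinates into $r$ consecutive groups, and set the rest to $0$. In group $v$, concatenate a two-sided sequence of independent blocks of type $\theta_v$, independently across groups. Then shift time in all groups by one common, independent offset that is uniform on $[1\!:\!L]$.

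The resulting process is strictly stationary. Ignoring the constant coordinates, its law at one time is $\mu_\theta=\bigotimes_v\lambda_{\theta_v}$, which satisfies Condition~\ref{sparse}. Given the offset, any $2s$ coordinates form an i.i.d.\ sequence whose law does not depend on the offset. They are therefore i.i.d.\ unconditionally. Since $s+1\le2s$, the process belongs to $\mathcal M_k$ for every $k\le2s$.

\section{Proofs of Main Results}\label{proofs}

\subsection{Proof of Theorem~\ref{main}}\label{proof.main}

The upper bounds are trivial when $p>n$. For $p\le n$ they follow from Theorem~\ref{det} and Lemma~\ref{conc}.

\medskip\noindent\emph{Lower bound in (b).}
Use the processes of Section~\ref{process} with $r=\lfloor p/(3s+1)\rfloor$. Suppose that $\theta$ and $\theta'$ differ in $d\ge1$ groups, and fix $d'=d\wedge\eta^{-1}$ of these groups. Consider the event that exactly one of them has $A\ne B$, and that in this group $Y$ equals the bit designated by $\theta$, namely $A$ for type $0$ and $B$ for type $1$. Its probability is $d'\eta(1-\eta)^{d'-1}$ times $3/5$ under $\mu_\theta$, and times $2/5$ under $\mu_{\theta'}$. Since $(1-\eta)^{1/\eta-1}\ge e^{-1}$,
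\begin{equation}\label{sep}
\TV(\mu_\theta,\mu_{\theta'})\ge\frac{d'\eta}{5e}\ge\frac dr\cdot\frac{1\wedge r\eta}{5e}.
\end{equation}
With probability at least $1/2$, the offset places the times $1,\dots,n$ in a single block. Conditionally on this event, an estimator is a randomized function of $r$ independent blocks of types $\theta_1,\dots,\theta_r$. By Lemma~\ref{block}, \eqref{sep} and Lemma~\ref{assouad}, for some $\theta$ its error is at least $(1\wedge r\eta)/(160e)$ with unconditional probability at least $1/32$. Finally, $r\eta\ge cp/\sqrt n$.

\begin{remark}\label{zeros}
For $m=2$, the same bound holds with all conditional probabilities at least $c/n$. Replace the constant coordinates by i.i.d.\ fair bits, and flip each $B^{(i)}_t$ independently with probability $\rho=1/(24sL)$. In type $1$, recompute $Y_t$ as the XOR of $N_t^B$ and the new $B$-shares. The parent sets and the i.i.d.\ property in Lemma~\ref{block} are preserved. The block laws are now within $2/3+2sL\rho=3/4$, which Lemma~\ref{assouad} allows. The first bound in \eqref{sep} decreases by at most $2d's\rho$, which is less than half of it.
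\end{remark}

\noindent\emph{Lower bound in (a).}
Let $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ elsewhere on $\mathcal X$. For $\sigma\in\{-1,0,1\}$, put
\[
\nu_\sigma(x)=m^{-p}\Big\{1+\frac\sigma2\prod_{j=1}^{s+1}\chi(x_j)\Big\}.
\]
The laws $\nu_{\pm1}$ satisfy Condition~\ref{sparse} with $S_{s+1}=[1\!:\!s]$ and all other parent sets empty. Their marginals on any $s$ coordinates are uniform. Let $\PP_{\pm1}$ be the corresponding i.i.d.\ processes, and let $\PP_0=(\PP_1+\PP_{-1})/2$. The process $\PP_0$ is stationary with law $\nu_0$, for which all parent sets are empty, and any $s$ of its coordinates are i.i.d. All three processes thus belong to $\mathcal M_k$.

Let $\delta=\TV(\nu_0,\nu_1)=(2/m)^{s+1}/4$. An estimate is at distance at least $\delta/2$ from $\nu_0$ or from $\nu_1$, and $\PP_1\le2\PP_0$. Hence
\[
2\PP_0\{\TV(\nu_0,\wh\mu)\ge\delta/2\}+\PP_1\{\TV(\nu_1,\wh\mu)\ge\delta/2\}\ge1,
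\]
and one of the two probabilities is at least $1/3$.

\medskip\noindent\emph{Lower bound in (c).}
This is the classical bound for product laws, included for completeness. Let $\epsilon=1/(2\sqrt n)$, and sample i.i.d.\ from $\mu_\theta(x)=\prod_j\{1+\theta_j\epsilon\chi(x_j)\}/m$, where $\theta\in\{0,1\}^p$. The two possible laws of a column have Kullback--Leibler divergence at most $n\epsilon^2=1/4$, so they are within $3/4$ in total variation. If $\theta$ and $\theta'$ differ in $d$ places, apply Lemma~\ref{mart} to the variables $\frac12(\theta_j-\theta_j')\{\chi(X_j)-\E_{\mu_{\theta'}}\chi(X_j)\}$ at those places. Their mean under $\mu_\theta$ is $\epsilon/m$, so
\[
\TV(\mu_\theta,\mu_{\theta'})\ge c\big(1\wedge\sqrt{d/n}\big)\ge c\,\frac dp\big(1\wedge\sqrt{p/n}\big).
\]
Lemma~\ref{assouad} completes the proof.\qed

\subsection{Proof of Theorem~\ref{det}}\label{proof.det}

Fix the sample and a node $j$, and drop $j$ from the notation. Write $S=S_j$ and $T=\wh S_j$, and regard $e_U$ and $\wh e_U$ as random probability vectors evaluated at $X_U$, where $X\sim\mu$. Let $\varrho$ be either the $\ell_1$ or the Hellinger distance. Applying the triangle inequality through $\mu_n^U\otimes\wh e_U=\mu_n^{U\cup\{j\}}$, and then contraction under marginalization, gives
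\begin{equation}\label{cond}
\varrho(\mu^U\otimes e_U,\ \mu^U\otimes\wh e_U)\le2\varrho\big(\mu^{U\cup\{j\}},\mu_n^{U\cup\{j\}}\big),\qquad U\in\mathcal T_j.
\end{equation}

We begin with the dominance rule. The population version of \eqref{value} is $V_U(l,\tau)=\E_\mu(e_U(l)-\tau)_+$. Since $|\one\{y=l\}-\tau|\le1$ for all $y$, we have $|\wh V_U-V_U|\le\Delta$. By Condition~\ref{sparse}, $e_U=\E_\mu[e_S\mid X_U]$, so Jensen's inequality gives $V_U\le V_S$. The selection criterion is therefore at most $2\Delta$ at $S$, and hence also at $T$. Consequently,
\begin{equation}\label{dom}
V_S(l,\tau)-V_T(l,\tau)\le4\Delta\qquad\text{for all }l,\tau.
\end{equation}
Fix $l$, and put $f=e_S(l)$ and $g(x)=\E_\mu[f\mid X_T=x]$. The left side of \eqref{dom} equals
\[
\sum_{x:\,\mu^T(x)>0}\E_\mu\Big[\big\{(f-\tau)_+-(g(x)-\tau)_+\big\}\one\{X_T=x\}\Big],
\]
and every summand is nonnegative by Jensen's inequality. For a given $x$, choose $\tau=g(x)$. Because $f-g(x)$ has mean zero on $\{X_T=x\}$, the summand at $x$ becomes $\frac12\E_\mu[|f-g(x)|\one\{X_T=x\}]$. This quantity is thus at most $4\Delta$. Summing over the at most $m^{s+1}$ pairs $(x,l)$ and using \eqref{cond}, we obtain
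\begin{equation}\label{l1}
\E_\mu\|e_S-\wh e_T\|_1\le8m^{s+1}\Delta+2\Delta\le10m^{s+1}\Delta .
\end{equation}
The first assertion follows from the first inequality of Lemma~\ref{chain}.

Under Condition~\ref{pos}, every conditional probability in the network is at least $\gamma$. By successive conditioning, every cell of at most $2s+1$ coordinates has probability at least $\gamma^{2s+1}$. With $J=S\cup T$, the inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$ gives
\[
\E_\mu H^2(e_S,\wh e_T)\le\sum_{x\in\mathcal X^J}\sum_l\frac{\big\{\mu^J(x)\,|e_S(l\mid x_S)-\wh e_T(l\mid x_T)|\big\}^2}{\mu^{J\cup\{j\}}(x,l)}\le\frac{(\E_\mu\|e_S-\wh e_T\|_1)^2}{\gamma^{2s+1}}.
\]
The last assertion follows from \eqref{l1} and the second inequality of Lemma~\ref{chain}.

We turn to $\wh\mu^{\rm ci}$. For $U,U'\in\mathcal T_j$, let $I(U,U')=H(\mu^{U\cup U'\cup\{j\}},\mu^{U\cup U'}\otimes\wh e_U)$. The triangle inequality gives $|I-\wh I|\le2\Gamma$. By Condition~\ref{sparse} and \eqref{cond}, for every $U$,
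\[
I(S,U)=H(\mu^S\otimes e_S,\mu^S\otimes\wh e_S)\le2\Gamma .
\]
Thus $\wh I(T,S)\le\max_U\wh I(S,U)\le4\Gamma$, and $I(T,S)\le6\Gamma$. Since $I(T,S)^2=\E_\mu H^2(e_S,\wh e_T)$, Lemma~\ref{chain} gives the bound $30\sqrt p\,\Gamma$.\qed

\subsection{Proof of Corollary~\ref{cor}}\label{proof.cor}

The laws used for the lower bounds in Theorem~\ref{main}(a) and (c) satisfy Condition~\ref{pos} with $\gamma=(2m)^{-s-1}$. The processes used in (c) are i.i.d., so they belong to every $\mathcal M_k$. The upper bound is trivial for $p>n$, and otherwise follows from the last assertion of Theorem~\ref{det} and Lemma~\ref{conc}.\qed

\subsection{Proof of Theorem~\ref{scores}}\label{proof.scores}

Let $R(T)=\E_\mu\ell(e_T,X_j)$, again dropping $j$. Both $R(T)$ and $\wh R(T)$ are minima over all predictors based on $X_T$. The squared loss lies in $[0,2]$. For the logarithmic loss, $R(T)$ is a difference of two entropies, and $|a\log a-b\log b|\le\delta\{2+\log(1/\delta)\}$ for $a,b\in[0,1]$ with $|a-b|=\delta$. Therefore
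\begin{equation}\label{unif}
\max_T|\wh R(T)-R(T)|\le
\begin{cases}\Delta&\text{for least squares},\\ C(\Delta+n^{-1})\log n&\text{for likelihood}.\end{cases}
\end{equation}

\noindent\emph{Upper bounds.}
We may assume $p\le n$. With $S=S_j$ and $T=\wh S_j$, the excess risk $R(T)-R(S)$ is at most twice the bound in \eqref{unif}. For least squares it equals $\E_\mu\|e_S-e_T\|_2^2$, so \eqref{cond} gives $\E_\mu\|e_S-\wh e_T\|_1\le\sqrt{2m\Delta}+2\Delta$. For likelihood it equals $\E_\mu\mathrm{KL}(e_S\|e_T)$. Since $H^2$ is bounded both by $\mathrm{KL}$ and by the $\ell_1$ distance, \eqref{cond} gives $\E_\mu H^2(e_S,\wh e_T)\le C(\Delta+n^{-1})\log n$. Lemmas~\ref{chain} and~\ref{conc} now yield both upper bounds.

\medskip\noindent\emph{The process for the lower bounds.}
Let $\epsilon=\sqrt\eta/10\asymp n^{-1/4}$. For least squares, set $u=0$ and $r=\lfloor p/(3s+1)\rfloor\wedge\lfloor\epsilon^{-1}\rfloor$. For likelihood, set $u=1/2$ and $r=\lfloor p/(3s+1)\rfloor\wedge\lfloor\epsilon^{-2}\rfloor$. Take the process of Section~\ref{process} with all $r$ groups of type $0$. For each group, draw an independent i.i.d.\ sequence of pairs of bits $(Z_t,Y'_t)$, where $Z_t$ is fair and
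\[
\PP(Y_t'=1\mid Z_t)=u+\epsilon Z_t .
\]
Replace the coordinate $A^{(1)}$ by $A^{(1)}+2Z$, and the coordinate $Y$ by $Y+2Y'$. The parent sets are unchanged and any $2s$ coordinates are still i.i.d., so the process is in $\mathcal M_k$.

Fix a group. Let $j$ be its last coordinate, and let $S$ and $T$ be the positions of its $A$-shares and $B$-shares. Call the group \emph{misled} if $\wh S_j=T$ and, in the case of least squares, the fitted probability $g(x)=\wh e_T(\{2,3\}\mid x)$ of $Y'=1$ is at most $\epsilon$ for every $x$. We first show that each group is misled with probability at least $1/3$ for large $n$. All estimates are uniform over groups and over $p$.

\medskip\noindent\emph{Sets other than $S$ and $T$ are not selected.}
Let $U\in\mathcal T_j\setminus\{S,T\}$. Flipping $Y$, one $A$-share and one $B$-share, and recomputing the $E$-shares, leaves $(N^A,N^B)$ unchanged and so preserves $\mu$. Some such flip fixes $X_U$. Indeed, if $U$ omits both $A^{(i)}$ and $B^{(i)}$ for some $i$, flip these two, which changes no $E$-share. Otherwise $U$ consists of exactly one of $A^{(i)},B^{(i)}$ for each $i$, so it omits all $E$-shares, some $A$-share and some $B$-share. Hence $Y$ is a fair bit independent of $(X_U,Y')$.

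It follows that $R(U)\ge1/2$ for least squares, while $R(T)\to12/25$. For likelihood, $R(U)\ge2\log2-o(1)$, while $R(T)$ tends to $\log2$ plus the entropy of $\mathrm{Ber}(2/5)$. In both cases the gap is bounded away from zero. Apply \eqref{unif} and Lemma~\ref{conc} to the $O(\sqrt n)$ coordinates in the groups. With probability $1-o(1)$, $\wh R(U)>\wh R(T)$ for all such $U$.

\medskip\noindent\emph{The set $T$ beats $S$.}
For a bit $a$, let $f_a$ be the law of $(a\oplus N)+2N'$, where $N\sim\mathrm{Ber}(2/5)$ and $N'\sim\mathrm{Ber}(u)$ are independent. The predictor $f_B$ is a function of $X_T$, and $f_A$ is a function of $X_S$. Therefore
\begin{equation}\label{gap}
\wh R(S)-\wh R(T)\ge\frac1n\sum_{t=1}^n\big\{\ell(f_{A_t},X_{tj})-\ell(f_{B_t},X_{tj})\big\}-\sum_x\mu_n^S(x)\,\mathrm{div}\big(\wh e_S(\cdot\mid x),f_{A(x)}\big),
\end{equation}
where $\mathrm{div}$ is the squared Euclidean distance or $\mathrm{KL}$, respectively.

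For likelihood, $f_a\ge1/5$ on $\{0,1,2,3\}$. So in both cases $\mathrm{div}$ is at most five times the squared Euclidean distance. We have $\|e_S-f_A\|_2^2\le\frac{26}{25}\epsilon^2$. The coordinates $S\cup\{j\}$ are i.i.d.\ and $X_S$ is uniform on $2^{s+1}$ values, so $\wh e_S-e_S=O_{\PP}(n^{-1/2})=o_{\PP}(\epsilon)$ at each of them. The last sum in \eqref{gap} is thus at most $6\epsilon^2=0.06\eta$ with probability $1-o(1)$.

In the first sum, a row with $N^A_t=N^B_t$ contributes $0$. A row with $(N^A_t,N^B_t)=(1,0)$ contributes $\kappa$, and a row with $(0,1)$ contributes $-\kappa$. Here $\kappa=\log(3/2)>2/5$ for likelihood and $\kappa=2/5$ for least squares. The only exception is that, for least squares, rows with $Y'_t=1$ contribute $0$. The expected number of these with $E_t=1$ is $n\eta\epsilon/2=o(n\eta)$.

Consider the event that the times $1,\dots,n$ lie in one block and that this block has $K'=K+D$. By Lemma~\ref{shift}(ii) and $L\ge2500n$, it has probability at least $0.48-o(1)$. On this event $K'_{10}=3q+o_{\PP}(q)$ and $K'_{01}=2q+o_{\PP}(q)$. Given $K'$ and the offset, the corresponding counts among the $n$ observed rows are hypergeometric, with variances at most their means. Their difference is therefore $nq/L+o_{\PP}(q)=n\eta/5+o_{\PP}(n\eta)$. On this event, \eqref{gap} gives
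\[
\wh R(S)-\wh R(T)\ge\tfrac25\cdot\tfrac\eta5-0.06\eta-o_{\PP}(\eta)=0.02\eta-o_{\PP}(\eta).
\]
Finally, for least squares the sequence $(Y'_t)$ is i.i.d.\ $\mathrm{Ber}(\epsilon/2)$ and independent of $(X_{tT})$, and $n\epsilon\to\infty$. Since $X_T$ is uniform on $2^s$ values and $g=0$ on unobserved cells, $\max_xg(x)\le\epsilon$ with probability $1-o(1)$. The number $d$ of misled groups thus satisfies $\E d\ge r/3$ for large $n$.

\medskip\noindent\emph{From misled groups to total variation.}
Fix the sample, and label the misled groups $v=1,\dots,d$ in order. Regard $Z_v$ and $Y'_v$ as functions on $\mathcal X^p$, namely the indicators that the relevant coordinates lie in $\{2,3\}$. Define
\[
\xi_v=(2Z_v-1)\{Y'_v-g_v(X_{T_v})\}\in[-1,1].
\]
Under $\wh\mu$, $\xi_v$ has mean zero given all coordinates before the last one of group $v$. Under $\mu$, the groups are independent and $Z_v$ is independent of $X_{T_v}$, so $\E_\mu\xi_v=\epsilon/2$.

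For likelihood, Lemma~\ref{mart} and $\epsilon\sqrt d\le1$ give $\TV(\mu,\wh\mu)\ge\epsilon\sqrt d/14\ge\epsilon d/(14\sqrt r)$. The risk is at least $\epsilon\sqrt r/42$, as required.

For least squares, let
\[
\Sigma=\sum_{v=1}^d\xi_v\one\{Y'_1=\dots=Y'_{v-1}=0\}.
\]
At most one nonzero term has $Y'_v=1$, and the others are at most $\epsilon$ in absolute value. So $|\Sigma|\le1+d\epsilon\le2$. We have $\E_{\wh\mu}\Sigma=0$ and $\E_\mu\Sigma\ge(d\epsilon/2)(1-d\epsilon/2)\ge d\epsilon/4$. Hence $\TV(\mu,\wh\mu)\ge d\epsilon/16$, and the risk is at least $r\epsilon/48$.\qed

\subsection{Auxiliary Lemmas and Their Proofs}

The first lemma contains a form of the Hellinger chain rule; compare \citet{jayram2009}.

\begin{lemma}\label{chain}
Let $f_j$ and $g_j$ be conditional laws of $X_j$ given $X_{[1:j-1]}$ under $\mu$ and $\nu$, defined for every history. Then
\[
\TV(\mu,\nu)\le\frac12\sum_j\E_\mu\|f_j-g_j\|_1,\qquad \TV(\mu,\nu)\le5\Big\{\sum_j\E_\mu H^2(f_j,g_j)\Big\}^{1/2}.
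\]
\end{lemma}

\begin{proof}
For the first inequality, telescope through the laws $f_1\cdots f_jg_{j+1}\cdots g_p$. For the second, let $h$ be the sum in braces, and put $u_j=\sqrt{g_j(X_j)/f_j(X_j)}-1$. Under $\mu$ and given the past, $u_j$ has mean $-H^2(f_j,g_j)/2$ and second moment at most $H^2(f_j,g_j)$. Separating the martingale part gives $\E_\mu|\sum_ju_j|\le\sqrt h+h/2$. Also,
\[
\Big(1-\prod_j(1+u_j)\Big)_+\le\Big|\sum_ju_j\Big|+4\sum_ju_j^2 .
\]
This is trivial if $\sum_ju_j^2\ge1/4$. Otherwise it follows from $1-y\le-\log y$ and from $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Since $(1-y^2)_+\le2(1-y)_+$ for $y\ge0$,
\[
\TV(\mu,\nu)=\E_\mu\Big(1-\prod_j(1+u_j)^2\Big)_+\le2\sqrt h+9h .
\]
The right side is at most $5\sqrt h$ if $h\le1/9$. If $h>1/9$, the claim is trivial.
\end{proof}

\begin{lemma}\label{conc}
Assume Condition~\ref{mix} and $4\le p\le n$. If $k>s$, then $\E\Delta^2\le Cn^{-1}\log p$. If $k>2s$, then $\E\Gamma^2\le Cn^{-1}(\log p)(\log n)^2$.
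\end{lemma}

\begin{proof}
Since $\alpha(h)\le1/4$, Condition~\ref{mix} implies $\alpha(h)\le e^{-ch}$. For a centered stationary sequence with such coefficients and $|\zeta_t|\le1$, Theorem~2 of \citet{mpr2009} gives
\[
\PP\Big(\Big|\sum_{t=1}^n\zeta_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{nv^2+1+x(\log n)^2}\Big),\qquad v^2=\sum_{h\in\mathbb Z}|\mathrm{Cov}(\zeta_0,\zeta_h)| .
\]
Apply this to a cell with probability $a$ and empirical frequency $\wh a$. The covariance at lag $h\ge1$ is at most $a\wedge\alpha(h)$ in absolute value, so $v^2\le C\{1\wedge(a\log n+n^{-1})\}$. Let $y\ge1$ and $w=y(\log n)^2/n$. With probability at least $1-2e^{-y}$,
\[
|\wh a-a|\le C\big\{\sqrt{y/n}\wedge\sqrt{aw}\big\}+Cw .
\]
On this event, $(\sqrt{\wh a}-\sqrt a)^2\le\min\{(\wh a-a)^2/a,\ |\wh a-a|\}\le Cw$, by considering $a\ge w$ and $a<w$ separately. There are at most $(mp+1)^{2s+1}$ relevant cells, and each table has at most $m^{2s+1}$ of them. A union bound and integration over $y$ give the bound on $\E\Gamma^2$, as well as
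\[
\E\Delta^2\le C\Big\{\frac{\log p}n+\frac{(\log p)^2(\log n)^4}{n^2}\Big\}\le C\,\frac{\log p}n.\qedhere
\]
\end{proof}

The next lemma is Assouad's argument in the form that we need.

\begin{lemma}\label{assouad}
Suppose that under $\theta\in\{0,1\}^r$ the data have law $\bigotimes_vQ_{\theta_v}$, where $\TV(Q_0,Q_1)\le3/4$. Suppose also that $\TV(\mu_\theta,\mu_{\theta'})\ge\delta d/r$ whenever $\theta$ and $\theta'$ differ in $d$ places. Then for every randomized estimator there is a $\theta$ under which $\TV(\mu_\theta,\wh\mu)\ge\delta/32$ with probability at least $1/16$.
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly. Let $\mu_{\wh\theta}$ be a member of the family nearest to $\wh\mu$, and let $d$ be the number of places where $\wh\theta$ differs from $\theta$. Then $\TV(\mu_\theta,\wh\mu)\ge\delta d/(2r)$. Given the other entries of $\theta$, any guess of $\theta_v$ errs with probability at least $(1-3/4)/2$. Hence $\E d\ge r/8$, and since $d\le r$, $\PP(d\ge r/16)\ge1/16$.
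\end{proof}

\begin{lemma}\label{mart}
Let $\xi_1,\dots,\xi_d\in[-1,1]$ be martingale differences under $\nu$, and independent with common mean $a>0$ under $\mu$. Then $\TV(\mu,\nu)\ge(1\wedge a\sqrt d)/7$.
\end{lemma}

\begin{proof}
Assume $d\ge1$. Let $\beta=d^{-1/2}\wedge(ad)^{-1}$ and $M=\prod_v(1+\mathrm i\beta\xi_v)$, where $\mathrm i^2=-1$. Then $|M|\le\sqrt e$, $\E_\nu M=1$ and $\E_\mu M=(1+\mathrm i\beta a)^d$. The last number has modulus at least one and argument $d\arctan(\beta a)\in[\pi d\beta a/4,\,1]$. Its imaginary part is therefore at least $d\beta a/2=(1\wedge a\sqrt d)/2$. The claim follows from $|\E_\mu M-\E_\nu M|\le2\sqrt e\,\TV(\mu,\nu)$.
\end{proof}

\end{document}
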